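\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Monotone Runs of Sampled SDEs:\\ A Short Proof by Comparison of Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

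\begin{abstract}
Lindner, Schmei\ss{}er, Trolldenier and Wegener showed that the first monotone run of a finely sampled stochastic differential equation (SDE) with additive noise has an asymptotically geometric length with parameter $1/2$, and that the mean run length along an ergodic path tends to $2$. We give short proofs of both theorems. With high probability, the first increments of the solution have the same signs as those of the driving Brownian motion, so that a union bound yields the geometric law. This replaces several pages of iterated conditional expectations and needs no growth condition on the drift. The mean run length then follows from the ergodic theorem. As a supplement, we show that the exceptional null sets can be chosen independently of the step size.
\end{abstract}

\vspace{0.5em}

\noindent\textbf{AMS-Classification:} 60H10, 60G10, 60F05, 60F15

\section{Introduction}

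The increments of a diffusion over short time steps are dominated by the noise, and so their signs should behave like fair coin tosses. This article concerns a precise form of this statement for the SDE
\begin{equation}
\label{eqSDE}
\mathrm{d}\bX_t = \mathbf{F}(\bX_t)\dd t + \mathbf{A}\dd\bW_t, \qquad t \geq 0,
\end{equation}
where $\mathbf{F}\colon\R^d\to\R^d$, $\mathbf{A}\in\R^{d\times m}$, and $\bW$ is a standard Brownian motion in $\R^m$. Write $X$ and $F$ for the last components of $\bX$ and $\mathbf{F}$, and suppose that the last row of $\mathbf{A}$ has Euclidean norm $A>0$. Then
\begin{equation}
\label{eqComponent}
X_t = X_0 + \int_0^t F(\bX_s)\dd s + A W_t,
\end{equation}
where $W = A^{-1}\sum_j A_{dj}W^{(j)}$ is a standard Brownian motion in $\R$. A \emph{monotone run} of the sample $(X_{n\delta})_{n\in\N_0}$ is a maximal block of consecutive increments without a change of sign.

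Lindner, Schmei\ss{}er, Trolldenier and Wegener \cite{LSTW26} use such runs to select subsampling rates for the estimation of $A$. Their method rests on two theorems about the limit $\delta\to0$: the length of the first run becomes geometric with parameter $1/2$, and, under ergodicity, the mean run length along a path tends to $2$. They prove the first theorem by conditioning on one time step after another. The Markov property gives two-sided Gaussian bounds at each step, the truncation errors are carried through the iteration, and a polynomial growth condition controls a truncation radius that depends on $\delta$. They deduce the second theorem from the first by the ergodic theorem and an argument of Moy \cite{Moy59} on recurrence times, which is related to Kac's formula \cite{Kac47}. We know of no other proof of these theorems.

Related statistics have been studied before. The frequency of sign changes of the increments is called the turning rate in ordinal time series analysis, where its value $1/2$ for Brownian motion is familiar, see, e.g., \cite{Ban19}. Bardet and Surgailis \cite{BS11} show that a statistic of increment ratios on a fixed time interval has the same limit for diffusions as for Brownian motion. They view the rescaled increments as perturbed Gaussian variables, and suggest in their Remark~1.1 that sign changes can be treated similarly. The principle that the drift is negligible on small scales is thus well known.

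Here we apply this principle path by path. Over one step the drift contributes $O(\delta)$, whereas the noise has size $\sqrt{\delta}$. Hence the first run of $X$ has, with probability tending to one, the \emph{same} length as the first run of $W$, and the latter is exactly geometric. No conditioning, Markov property or growth condition is involved. For the second theorem we keep the route of \cite{LSTW26}, but obtain the required ergodicity in a few lines by a standard use of L\'evy's zero-one law.

Subsection~\ref{SubsecResults} states the two theorems, and Subsection~\ref{SubsecProofs} proves them, using no result of \cite{LSTW26}. Section~\ref{SecConclusion} contains closing comments. Appendix~\ref{SecAppendix} settles a point that is not addressed in \cite{LSTW26}, namely the dependence of the null sets on $\delta$.

\section{Analytical results}

We work under \cite[Assumption 2.1]{LSTW26}, with the growth condition on $F$ omitted.

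\begin{assumption}
\label{Ass}
The drift $\mathbf{F}$ is locally Lipschitz continuous, and $A>0$. Whenever $\bX_0$ is independent of $\bW$, equation \eqref{eqSDE} has a solution on $[0,\infty)$ with continuous paths.
\end{assumption}

The solution started at $\bx\in\R^d$ is denoted by $\bX^{\bx}$, and its last component by $X^{\bx}$. For $\delta>0$ and $n\in\N$, put $I_n = [(n-1)\delta,n\delta]$ and $\Delta X_n = X_{n\delta}-X_{(n-1)\delta}$. Let $R_1<R_2<\cdots$ be the indices $n$ with $\Delta X_n\Delta X_{n+1}<0$, where $R_j=\infty$ if there are fewer than $j$ of them, and let $R_0=0$. If $R_{j-1}<\infty$, the $j$-th monotone run has length
\[
T_{j,\delta}(X) = R_j-R_{j-1}.
\]
The same notation applies to $W$ and $X^{\bx}$.

\subsection{Distribution and mean of the run lengths}
\label{SubsecResults}

The following two statements are Theorems~2.2 and~2.3 of \cite{LSTW26}, under our weaker assumption.

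\begin{theorem}[Geometric law of the first run]
\label{ThmFirst}
Let Assumption~\ref{Ass} hold, and let $\bX$ solve \eqref{eqSDE} with $\bX_0$ independent of $\bW$. Then, with the convention $2^{-\infty}=0$,
\[
\lim_{\delta\to0} P\bigl(T_{1,\delta}(X)=\ell\bigr) = 2^{-\ell} \qquad\text{for all } \ell\in\N\cup\{\infty\}.
\]
\end{theorem}

A probability measure $\mu$ on $\R^d$ is called invariant if the solution with $\bX_0\sim\mu$ is stationary. The ergodicity condition of \cite{LSTW26} requires of this solution that
\begin{equation}
\label{eqErgo}
\frac1N\sum_{n=0}^{N-1}\one_B(\bX_{n\delta}) \xrightarrow{N\to\infty} \mu(B) \quad\text{in probability, for all } B\in\mathcal{B}(\R^d),\ \delta>0.
\end{equation}

\begin{theorem}[Mean run length along a path]
\label{ThmMean}
Let Assumption~\ref{Ass} hold, let $\mu$ be invariant, and let $\bX$ solve \eqref{eqSDE} with $\bX_0\sim\mu$ independent of $\bW$. If \eqref{eqErgo} holds, then
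\begin{equation}
\label{eqMean}
\lim_{\delta\to0}\,\lim_{J\to\infty}\frac1J\sum_{j=1}^J T_{j,\delta}(X) = 2 \qquad P\text{-almost surely}.
\end{equation}
The same is true of $X^{\bx}$ for $\mu$-almost every $\bx\in\R^d$.
\end{theorem}

The argument in \cite{LSTW26} establishes \eqref{eqMean} in the following sense: for each small $\delta$ the inner limit is almost surely equal to a constant, and these constants tend to $2$. The exceptional sets, of sample points and of initial values, may depend on $\delta$. Subsection~\ref{SubsecProofs} gives a complete proof in this sense. Appendix~\ref{SecAppendix} is needed only for the stricter reading, in which the same exceptional sets serve for all $\delta$.

\subsection{Derivation of the results}
\label{SubsecProofs}

We start with the comparison of signs.

\begin{lemma}
\label{LemSigns}
Let $\delta,K>0$ and $n\in\N$. If $|F(\bX_t)|\leq K$ on $I_n$ and $A|\Delta W_n|>K\delta$, then $\Delta X_n$ and $\Delta W_n$ are nonzero and have the same sign. Moreover,
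\[
P\bigl(A|\Delta W_n|\leq K\delta\bigr)\leq K\sqrt{\delta}/A.
\]
\end{lemma}

\begin{proof}
In the first claim, \eqref{eqComponent} gives $|\Delta X_n-A\Delta W_n|\leq K\delta<A|\Delta W_n|$. The second holds because the density of $\Delta W_n$ is at most $(2\pi\delta)^{-1/2}\leq 1/(2\sqrt{\delta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmFirst}]
The signs of $\Delta W_1,\Delta W_2,\ldots$ are independent fair coin tosses, so $P(T_{1,\delta}(W)=\ell)=2^{-\ell}$ for all $\ell\in\N\cup\{\infty\}$ and $\delta>0$. It therefore suffices to show that $P(T_{1,\delta}(X)\neq T_{1,\delta}(W))\to0$.

By continuity, $M=\max_{t\in[0,1]}|F(\bX_t)|$ is finite. Let $K\in\N$ and $\delta\leq1/(K+1)$. If $T_{1,\delta}(W)\leq K$ and the first $K+1$ increments of $X$ and $W$ have the same signs, then $T_{1,\delta}(X)=T_{1,\delta}(W)$. Lemma~\ref{LemSigns} and a union bound thus give
\begin{equation}
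\label{eqUnion}
P\bigl(T_{1,\delta}(X)\neq T_{1,\delta}(W)\bigr) \leq 2^{-K} + P(M>K) + (K+1)\,\frac{K\sqrt{\delta}}{A}.
\end{equation}
Let first $\delta\to0$ and then $K\to\infty$.
\end{proof}

We turn to the setting of Theorem~\ref{ThmMean}. Let $\C=C([0,\infty),\R^d)$ carry the topology of locally uniform convergence, and let $\theta_t\by=\by_{t+\cdot}$ denote the shifts. The law $Q$ of $\bX$ on $\C$ is invariant under every $\theta_t$. As usual for locally Lipschitz coefficients, solutions are pathwise unique, adapted to the completed filtration $(\mathcal{F}_t)$ generated by $\bX_0$ and $\bW$, and Markovian. That is, for Borel sets $G\subseteq\C$,
\begin{equation}
\label{eqMarkov}
P(\theta_t\bX\in G\mid\mathcal{F}_t)=h_G(\bX_t), \qquad\text{where } h_G(\bx)=P(\bX^{\bx}\in G).
\end{equation}
We use two textbook results, see, e.g., \cite{Kal21}. L\'evy's zero-one law states that $P(E\mid\mathcal{F}_{n\delta})\to\one_E$ a.s.\ for $E\in\mathcal{F}_\infty$. Birkhoff's theorem states that the time averages of a bounded measurable function under a probability-preserving map, or measurable semiflow, converge a.s., and that in the ergodic case the limit is the mean of the function.

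\begin{lemma}
\label{LemErgodic}
Under \eqref{eqErgo}, the measure $Q$ is ergodic for $\theta_\delta$, for every $\delta>0$.
\end{lemma}

\begin{proof}
Let $G=\theta_\delta^{-1}G$ be a Borel set. By \eqref{eqMarkov} and L\'evy's law,
\[
h_G(\bX_{n\delta})=P(\bX\in G\mid\mathcal{F}_{n\delta})\to\one_G(\bX)\quad\text{a.s.}
\]
With $B=\{h_G>1/2\}$ we get $\one_B(\bX_{n\delta})\to\one_G(\bX)$ a.s. Now \eqref{eqErgo} forces $\one_G(\bX)=\mu(B)$ a.s., so $Q(G)\in\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMean}]
Writing $y$ for the last component of $\by\in\C$, put
\[
H_\delta=\{\by\in\C : (y_\delta-y_0)(y_{2\delta}-y_\delta)<0\}, \qquad p_\delta=Q(H_\delta)=P\bigl(T_{1,\delta}(X)=1\bigr).
\]
Theorem~\ref{ThmFirst} gives $p_\delta\to1/2$, so we may assume that $p_\delta>0$. The sum $S_N=\sum_{n=0}^{N-1}\one_{H_\delta}(\theta_{n\delta}\by)$ counts the sign changes of $y$ with index at most $N$. By Lemma~\ref{LemErgodic} and Birkhoff's theorem, the Borel set
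\[
G_\delta=\{\by\in\C : S_N/N\to p_\delta\}
\]
satisfies $Q(G_\delta)=1$. On $G_\delta$ all $R_J$ are finite and $S_{R_J}=J$, whence
\begin{equation}
\label{eqInvert}
\frac1J\sum_{j=1}^J T_{j,\delta}(y)=\frac{R_J}{S_{R_J}}\xrightarrow{J\to\infty}\frac1{p_\delta}.
\end{equation}
Since $1/p_\delta\to2$, this proves \eqref{eqMean}. Finally, \eqref{eqMarkov} at $t=0$ gives $\int h_{G_\delta}\dd\mu=Q(G_\delta)=1$. Hence $\bX^{\bx}\in G_\delta$ a.s.\ for $\mu$-almost every $\bx$, and \eqref{eqInvert} applies to $X^{\bx}$ as well.
\end{proof}

\begin{remark}[Dispensing with ergodicity]
\label{RemNoErgo}
Along any fixed sequence $\delta\to0$, Lemma~\ref{LemSigns} yields \eqref{eqMean} even without \eqref{eqErgo}. Put $M_t=\max_{s\in[t,t+1]}|F(\bX_s)|$. By stationarity and Birkhoff's theorem, the sign changes of $X$ a.s.\ have a density $\rho_\delta=\lim_N S_N/N$, and for $K\in\N$ the set $\{t : M_t>K\}$ a.s.\ has a density $\beta_K$. As $\beta_K$ decreases in $K$ and has mean $P(M_0>K)$, it tends to $0$ a.s.

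Let $\delta\leq1/2$. If $|F(\bX_s)|>K$ for some $s\in I_n$, $n\geq2$, then $M_t>K$ on all of $I_{n-1}$. Such $n$ therefore have upper density at most $\beta_K$. By the strong law of large numbers, the $n$ with $A|\Delta W_n|\leq K\delta$ have density at most $K\sqrt{\delta}/A$, and the sign changes of $W$ have density $1/2$. Each increment enters two of the products $\Delta X_n\Delta X_{n+1}$ at most, so Lemma~\ref{LemSigns} gives
\[
|\rho_\delta-1/2|\leq2\beta_K+2K\sqrt{\delta}/A\quad\text{a.s.}
\]
Thus $\rho_\delta\to1/2$ a.s.\ along the sequence, and \eqref{eqInvert} applies with $\rho_\delta$ in place of $p_\delta$.
\end{remark}

\section{Conclusion and outlook}
\label{SecConclusion}

The geometric law of \cite{LSTW26} follows from the single estimate \eqref{eqUnion}. This estimate uses nothing about the drift $t\mapsto F(\bX_t)$ except that it is almost surely bounded on $[0,1]$. Theorem~\ref{ThmFirst} therefore holds equally for time-dependent or path-dependent drifts with this property. The question raised in \cite{LSTW26} about more general noise requires a further estimate, for the variation of the diffusion coefficient over a few steps, and is not pursued here.

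\appendix

\section{One null set for all step sizes}
\label{SecAppendix}

We keep the setting of Theorem~\ref{ThmMean} and the notation of its proof.

\begin{lemma}
\label{LemUniform}
There is a Borel set $G_*\subseteq\C$ with $Q(G_*)=1$ and $G_*\subseteq G_\delta$ for all $\delta>0$.
\end{lemma}

By \eqref{eqInvert}, every path in $G_*$ satisfies \eqref{eqMean}, with $\delta$ ranging over all small positive reals. Since $\int h_{G_*}\dd\mu=1$, Theorem~\ref{ThmMean} then holds in the stricter reading too, both for $X$ and for $X^{\bx}$.

The proof passes from equidistribution under a flow to equidistribution under its ergodic time-$\delta$ maps. This is a familiar device of ergodic theory, in the spirit of the Wiener--Wintner theorem; see \cite{PS19} for the relation between the two notions on compact spaces. We use the following facts about weak convergence $\Rightarrow$ of probability measures on a Polish space, see, e.g., \cite{Kal21}. It can be tested on a fixed countable family of bounded continuous functions. A sequence is tight if and only if it is relatively compact. If $\nu_N\Rightarrow\nu$ and $\nu(\partial H)=0$, then $\nu_N(H)\to\nu(H)$. We also use Girsanov's theorem: for bounded progressively measurable $b$, the process $W_t+\int_0^tb_s\dd s$, $t\leq\delta$, is a Brownian motion under a probability measure equivalent to $P$.

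\begin{proof}
Let $\epsilon_{\by}$ be the point mass at $\by$, and let $G_*$ be the set of all $\by$ such that
\[
m_\tau=\frac1\tau\int_0^\tau\epsilon_{\theta_t\by}\dd t\ \Rightarrow\ Q \qquad\text{as }\tau\to\infty.
\]
It suffices to test this along integers $\tau$ and on countably many bounded continuous $f$. Hence $G_*$ is Borel, and Birkhoff's theorem for the ergodic map $\theta_1$ and the functions $\int_0^1f\circ\theta_t\dd t$ gives $Q(G_*)=1$. Fix $\by\in G_*$ and $\delta>0$. We claim that
\[
\nu_N=\frac1N\sum_{n=1}^N\epsilon_{\theta_{n\delta}\by}\ \Rightarrow\ Q.
\]

If $\Gamma\subseteq\C$ is compact, then so is $\Gamma'=\bigcup_{s\in[0,\delta]}\theta_s\Gamma$, because the shift is jointly continuous. If $\theta_{n\delta}\by\notin\Gamma'$, then $\theta_t\by\notin\Gamma$ for all $t\in I_n$. Thus $\nu_N(\C\setminus\Gamma')\leq m_{N\delta}(\C\setminus\Gamma)$, and $(\nu_N)$ is tight. Let $\nu$ be a limit point. It is $\theta_\delta$-invariant, and so are the measures
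\[
\nu^\eta=\frac1\eta\int_0^\eta\nu\circ\theta_s^{-1}\dd s, \qquad 0<\eta\leq\delta.
\]
For bounded continuous $f$, the $\nu_N$-integral of $\delta^{-1}\int_0^\delta f\circ\theta_s\dd s$ equals $(N\delta)^{-1}\int_\delta^{(N+1)\delta}f(\theta_t\by)\dd t$, which tends to $\int f\dd Q$. Therefore $\nu^\delta=Q$ and $\nu^\eta\leq(\delta/\eta)Q$. By Lemma~\ref{LemErgodic}, the Birkhoff averages under $\theta_\delta$ of an indicator $\one_G$ tend to $Q(G)$ almost everywhere for $Q$, and hence for $\nu^\eta$. Integrating against $\nu^\eta$ gives $\nu^\eta(G)=Q(G)$. Letting $\eta\to0$, we obtain $\nu=Q$, which proves the claim.

Since $|S_N/N-\nu_N(H_\delta)|\leq1/N$, it remains to check that $Q(\partial H_\delta)=0$. On $\partial H_\delta$ one of the first two increments vanishes, so by stationarity it is enough that $P(X_\delta=X_0)=0$. For $K\in\N$ let $b_t^K=A^{-1}F(\bX_t)\one_{\{|F(\bX_t)|\leq K\}}$. By Girsanov's theorem, $W_\delta+\int_0^\delta b_t^K\dd t\neq0$ a.s.\ for every $K$. Once $K\geq\max_{t\leq\delta}|F(\bX_t)|$, this quantity equals $(X_\delta-X_0)/A$.
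\end{proof}

\end{document}
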